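# FLAT CUSPS, POLYHEDRAL SUBDIVISIONS AND A SECOND-ORDER CHARACTERIZATION OF CONVEXITY FOR CONTINUOUS DIRECTIONALLY DIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be a continuous real function on an open subset of $\mathbb R^n$ whose limiting second-order subdifferential is positive semi-definite (PSD). Let $S$ be the set of points near which $\varphi$ is not convex. We prove that if the one-sided directional derivatives of $\varphi$ exist, possibly with infinite values, then $S$ coincides with a hyperplane near each point of a dense subset of $S$, and $\varphi$ falls from these points with infinite slope on both sides. Hence a continuous function on an open convex set is convex if and only if it has the PSD property and finite directional derivatives. Both results hold in Asplund spaces, with the Fréchet coderivative of the limiting subdifferential. If $\varphi$ is continuous on $\mathbb R^n$ and differentiable outside a closed nowhere dense semialgebraic (or definable) set, the PSD property forces $S$ to be the union of the cell boundaries of a finite subdivision of $\mathbb R^n$ into convex polyhedra. Every such subdivision occurs.

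2020 *Mathematics Subject Classification*: 49J52, 49J53, 26B25.

*Key words and phrases*: Convexity, Second-order subdifferential, Positive semi-definite property, Directional derivative, Polyhedral subdivision.

## 1. INTRODUCTION

In optimization, convexity turns local information into global conclusions, and tests for it by derivatives have a long history; see [7, 12, 13]. At first order the matter is settled: a proper lower semicontinuous function on an Asplund space is convex exactly when its limiting subdifferential is monotone [7, Theorem 3.56].

At second order the model is the Hessian test for $C^2$ functions. For a nonsmooth function on $\mathbb R^n$, the Hessian can be replaced by Mordukhovich's limiting second-order subdifferential, whose positive semi-definiteness (PSD) is necessary for convexity [1, 11]. Sufficiency has been proved class by class. Chieu, Chuong, Yao and Yen [1] treated $C^{1,1}$ and piecewise linear functions. Chieu and Yao [5] treated functions assembled from $C^2$ pieces on a polyhedral subdivision. Later work covers $C^1$ functions [2], lower-$C^2$ functions [3], lower-$C^1$ functions [8], extended-real-valued weakly convex functions [9] (see also [3]), and locally Lipschitz prox-regular functions [10].

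The test can also fail. There are locally Lipschitz counterexamples [2, 10]. There is also the cusp $-\sqrt{|x|}$ on the line, which is convex near every point at which it has a subgradient [10, Example 3.7]. Our aim is to *determine how the test can fail for a continuous function that has directional derivatives*.

Let $\varphi$ be continuous with the PSD property, and let $S$ be the set of points near which $\varphi$ is not convex. We prove the following.

- If the directional derivatives of $\varphi$ exist in $[-\infty,\infty]$, then *flat cusps* are dense in $S$. Near such a point $S$ is a hyperplane, and at the point $\varphi$ has slope $-\infty$ on both sides. The derivatives need only exist generically over $S$, and this hypothesis is also necessary for the conclusion (Theorem 3.5).
- If the directional derivatives exist and are finite, then $S$ is empty (Theorem 3.6). This contains the sufficiency results above for real-valued functions. It also applies to all continuous Gâteaux differentiable functions and all differences of continuous convex functions. Lipschitz continuity and subdifferential regularity are not assumed. Extended-real-valued functions are not covered.
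- If $\varphi:\mathbb R^n\to\mathbb R$ is differentiable outside a closed nowhere dense definable set, then the components of $\mathbb R^n\setminus S$ are the interiors of finitely many convex polyhedra. Every finite polyhedral subdivision arises in this way (Theorem 4.3).

In the last statement the walls between the smooth pieces may be curved, and only continuity is required along them. Thus the polyhedral subdivisions assumed in [5] are exactly those that the PSD property produces.

We scalarize a coderivative inequality and integrate it by a mean value theorem. This device was used for single-valued mappings and resolvents in [2, 3, 4]. Here it is applied to a set-valued graph after a rank-one version of Minty's change of variables, and combined with a classical Baire category argument. The avoidance of low-dimensional strata in Section 4 is in the spirit of [5].

Section 2 fixes the notation and the tools. Section 3 contains the theorem on flat cusps and the characterizations of convexity and strong convexity. Section 4 deals with polyhedral subdivisions.

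## 2. PRELIMINARIES

Throughout, $X\ne\{0\}$ is an Asplund space, for instance $\mathbb R^n$ or any reflexive Banach space. The set $U\subset X$ is open, $\varphi:U\to\mathbb R$ is continuous, and $B(x,r)$ denotes an open ball.

The *Fréchet subdifferential* $\widehat\partial h(x)$ of a function $h$ finite at $x$ consists of the $y\in X^*$ such that
$$h(x')\ge h(x)+\langle y,x'-x\rangle-o(\|x'-x\|).$$
It is empty if $h(x)=\infty$. The *limiting subdifferential* $\partial\varphi(x)$ consists of the weak\* limits of sequences $y_k\in\widehat\partial\varphi(x_k)$ with $x_k\to x$.

For $(x,y)\in\operatorname{gph}\partial\varphi$ and $u\in X$, let $\breve\partial^2\varphi(x,y)(u)$ be the set of $z\in X^*$ such that
$$\langle z,x'-x\rangle-\langle y'-y,u\rangle\le o(\|x'-x\|+\|y'-y\|)\quad\text{for }(x',y')\in\operatorname{gph}\partial\varphi .$$
This is the Fréchet coderivative of $\partial\varphi$, also called the *combined second-order subdifferential* [3]. We say that $\varphi$ has the *PSD property* if
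$$\langle z,u\rangle\ge0\quad\text{for all }(x,y)\in\operatorname{gph}\partial\varphi,\ u\in X,\ z\in\breve\partial^2\varphi(x,y)(u).\tag{2.1}$$
The *limiting second-order subdifferential* $\partial^2\varphi(x,y)(u)$ consists of the $z$ for which $(z,-u)$ is a limiting normal to $\operatorname{gph}\partial\varphi$ at $(x,y)$. It contains $\breve\partial^2\varphi(x,y)(u)$, so its positive semi-definiteness implies (2.1). In $\mathbb R^n$ the two conditions are equivalent, by passage to the limit.

We use three standard facts about Asplund spaces [7]. The second is a form of the mean value inequality [7, Theorem 3.49 and Corollary 3.50].

- **(A1)** Bounded sequences in $X^*$ have weak\* convergent subsequences.
- **(A2)** Let $R\subset X$ be open and convex, and let $h:R\to(-\infty,\infty]$ be lower semicontinuous. If $\langle z,w\rangle\ge c$ for all $q\in R$ and $z\in\widehat\partial h(q)$, then $h(q-tw)\le h(q)-ct$ whenever $t>0$ and $q,\,q-tw\in R$.
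- **(A3)** The set $\widehat\partial\varphi(x)$ is nonempty for $x$ in a dense subset of $U$.

We also use *Dini's theorem*: if a continuous function on an interval has lower right derivative at least $c$ at every point other than the right endpoint, then all its difference quotients are at least $c$.

For $t>0$ put $\Delta_t(x,v)=(\varphi(x+tv)-\varphi(x))/t$. The *directional derivative* $\varphi'(x;v)$ is the limit of $\Delta_t(x,v)$ in $[-\infty,\infty]$ as $t\downarrow0$, if it exists. Every $y\in\widehat\partial\varphi(x)$ satisfies
$$\limsup_{t\downarrow0}\Delta_t(x-tv,v)\le\langle y,v\rangle\le\liminf_{t\downarrow0}\Delta_t(x,v).\tag{2.2}$$
In particular,
$$\langle y,x'-x\rangle\le\varphi(x')-\varphi(x)\quad\text{if $y\in\widehat\partial\varphi(x)$ and $\varphi$ is convex on }[x,x'].\tag{2.3}$$

The *nonconvexity set* $S$ of $\varphi$ consists of the $x\in U$ such that $\varphi$ is convex on no ball centered at $x$. It is closed in $U$. Outside $S$, the function $\varphi$ is locally Lipschitz and $\partial\varphi=\widehat\partial\varphi\neq\emptyset$. If $[x,x']\subset U$ and the open segment $(x,x')$ misses $S$, then $\varphi$ is convex on $[x,x']$.

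The following necessary condition is known in Hilbert spaces [1, 3, 11]. We adapt the usual resolvent argument by means of Ekeland's principle.

**Theorem 2.1.** *If $U$ is convex and $\varphi$ is convex and continuous, then $\varphi$ has the PSD property.*

*Proof.* Let $z\in\breve\partial^2\varphi(x,y)(u)$. For small $t>0$ consider, on a fixed small closed ball about $0$, the function
$$f_t(p)=\varphi(x+p)-\varphi(x)-\langle y+tz,p\rangle+\tfrac12\|p+tu\|^2\ \ge\ \tfrac12\|p+tu\|^2-t\|z\|\|p\|.$$
Ekeland's principle gives a point $p_t$ that minimizes $f_t+t^2\|\cdot-p_t\|$ and satisfies $f_t(p_t)\le f_t(0)$. Then $\|p_t\|=O(t)$. The convex sum rule gives $q_t\in\partial\varphi(x+p_t)-y$ and a subgradient $j_t$ of $\frac12\|\cdot\|^2$ at $p_t+tu$ with $\|q_t-tz+j_t\|\le t^2$. Hence $\|q_t\|=O(t)$ and
$$\langle q_t,p_t\rangle+t\big(\langle q_t,u\rangle-\langle z,p_t\rangle\big)-t^2\langle z,u\rangle=\langle q_t-tz,\,p_t+tu\rangle\le O(t^3).$$
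The first term on the left is nonnegative by monotonicity. The second is at least $-o(t^2)$ by the choice of $z$. Thus $\langle z,u\rangle\ge0$. ∎

## 3. CHARACTERIZATION OF CONVEXITY

Call $x\in S$ a *flat point* if $S$ coincides near $x$ with a closed affine hyperplane $H$. Call it a *flat cusp* if, in addition, $\varphi'(x;v)=-\infty$ for every $v$ not parallel to $H$. The flat points form a relatively open subset of $S$. Four lemmas prepare the main theorem.

**Lemma 3.1.** *Let $x$ be a flat point with hyperplane $H$. Then $\varphi'(x;v)$ exists for all $v$. If $\varphi'(x;v)=\varphi'(x;-v)=-\infty$ for one $v$ not parallel to $H$, then $x$ is a flat cusp. At a flat cusp, $\partial\varphi(x)=\emptyset$.*

*Proof.* The hyperplane cuts a small ball about $x$ into two closed halves, on each of which $\varphi$ is convex. This gives the first assertion.

If $v'$ points to the same open side as $v$, write $v'=\alpha v+v''$ with $\alpha>0$ and $v''$ pointing to that side. By convexity,
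$$\Delta_t(x,v')\le\Delta_{2t}(x,\alpha v)+\Delta_{2t}(x,v'')\to-\infty .$$
The other side is symmetric.

Finally, any $y\in\partial\varphi(x)$ is a weak\* limit of Fréchet subgradients at points of one closed half-ball. By (2.3), $\langle y,x'-x\rangle\le\varphi(x')-\varphi(x)$ for all $x'$ in that half-ball. This is impossible at a flat cusp. ∎

The proof of the main theorem uses (2.1) only through the next lemma.

**Lemma 3.2.** *Let $\varphi$ have the PSD property. Let $W\subset U$ be open, $u,w\in X$, $\lambda\ge0$ and $c\in(-\infty,\infty]$. Put*
$$\Gamma=\{(x,y)\in\operatorname{gph}\partial\varphi:\ x\in W,\ \langle y,u\rangle<c\},\qquad T(x,y)=x+\lambda\langle y,u\rangle u .$$
*Let $R\subset X$ be an open convex set with the following property.*

**(C)** *If $(x_k,y_k)\in\Gamma$, $y_k\in\widehat\partial\varphi(x_k)$, $T(x_k,y_k)\to q\in R$ and $\sup_k\langle y_k,w\rangle<\infty$, then a subsequence of $(x_k,y_k)$ converges to a point of $\Gamma$ in the product of the norm and weak\* topologies.*

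*Then the function*
$$h(q)=\inf\{\langle y,w\rangle:\ (x,y)\in\Gamma,\ T(x,y)=q\},\qquad q\in R,$$
*is lower semicontinuous with values in $(-\infty,\infty]$, and the infimum is attained when it is finite. Moreover, $h(q-tw)\le h(q)$ whenever $t>0$ and $q,\,q-tw\in R$.*

*Proof.* Suppose $q_k\to q\in R$ and $h(q_k)\to\alpha\in[-\infty,\infty)$. Choose $(x_k,y_k)\in\Gamma$ with $T(x_k,y_k)\to q$ and $\langle y_k,w\rangle\to\alpha$. By the definitions of $\partial\varphi$ and $\Gamma$, we may take $y_k\in\widehat\partial\varphi(x_k)$. Then (C) gives $(x,y)\in\Gamma$ with $T(x,y)=q$ and $\langle y,w\rangle=\alpha$. This proves lower semicontinuity. Taking $q_k=q$ proves that $h>-\infty$ and that finite infima are attained.

Now let $z\in\widehat\partial h(q)$, and let $(x,y)$ attain $h(q)$. All $(x',y')\in\operatorname{gph}\partial\varphi$ near $(x,y)$ lie in $\Gamma$, so
$$\begin{aligned}\langle y'-y,w\rangle&\ge h(T(x',y'))-h(q)\\&\ge\langle z,x'-x\rangle+\lambda\langle z,u\rangle\langle y'-y,u\rangle-o(\|x'-x\|+\|y'-y\|).\end{aligned}$$
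Thus $z\in\breve\partial^2\varphi(x,y)(w-\lambda\langle z,u\rangle u)$, and (2.1) gives $\langle z,w\rangle\ge\lambda\langle z,u\rangle^2\ge0$. It remains to apply (A2). ∎

The space $S\times X$ is completely metrizable, so Baire's theorem holds in it. Consider the following condition.

**(D)** *The pairs $(x,v)$ for which $\varphi'(x;v)$ exists in $[-\infty,\infty]$ form a residual subset of $S\times X$.*

A *box* is a set $(S\cap B(p,\rho))\times B(u,r)$ with $p\in S$. We write "$\Delta\in I$ on a box" if, for some $\delta>0$, the quotient $\Delta_t(x,v)$ is defined and lies in $I$ for all $(x,v)$ in the box and all $0<t\le\delta$. Inequalities for $\Delta$ are understood in the same way.

**Lemma 3.3.** *Assume* (D). *Let $I_1,I_2,\dots$ be closed intervals whose interiors, relative to $[-\infty,\infty]$, cover $[-\infty,\infty]$. Then every box contains a box on which $\Delta\in I_j$ for some $j$.*

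*Proof.* Shrink the box so that $\Delta_t$ is defined on it for $0<t\le t_0$. The sets
$$\{(x,v):\ \Delta_t(x,v)\in I_j\text{ for all }0<t\le t_0/m\},\qquad j,m\ge1,$$
are closed in the box and cover a residual subset of it. One of them has an interior point. ∎

**Lemma 3.4.** *Assume the PSD property and* (D). *Then, for every $M>0$, every box contains a box on which $\Delta\le-M$.*

*Proof.* By Lemma 3.3 it suffices to show that $\Delta$ is bounded below on no box. Suppose, to the contrary, that $x_0\in S$ and that for some $M>0$
$$\Delta_t(x,v)\ge-M\quad\text{for }x\in S\cap B(x_0,2\rho),\ v\in B(u,2r),\ 0<t\le\delta .$$
We may assume that $B(x_0,2\rho)\subset U$, that $\varphi$ is bounded on this ball, and that $\delta(\|u\|+2r)<\rho$. After increasing $M$, the oscillation of $\varphi$ on the ball is at most $M\delta$. Put $V=B(x_0,\rho)$.

**Step 1. A one-sided bound.** Let $x\in V\setminus S$ and $v\in B(u,2r)$. Take the largest $s\in(0,\delta]$ such that $x-tv\notin S$ for $0\le t<s$. Either $x-sv\in S$ or $s=\delta$, and in both cases $\Delta_s(x-sv,v)\ge-M$. The function $\varphi$ is convex on a segment that starts at $x-sv$ and extends beyond $x$. Hence $\Delta_t(x,v)\ge-M$ for small $t$.

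The same holds for $x\in V\cap S$ by assumption. Dini's theorem and (2.2) give $\langle y,v\rangle\ge-M$ for all Fréchet subgradients on $V$, and hence for all limiting ones. Therefore
$$\langle y,v\rangle\ge r\|y\|-M\quad\text{for }x\in V,\ y\in\partial\varphi(x),\ v\in B(u,r).\tag{3.1}$$

**Step 2. One bounded subgradient at each point.** By (3.1) and (A1), Lemma 3.2 applies with $W=R=V$, $\lambda=0$, $c=\infty$ and any $w\in B(u,r)$. Take $\tau>0$ with $\tau(\|u\|+r)<\rho$. By (A3), choose $x_1\in B(x_0+\tau u,r\tau/2)$ and $y_1\in\partial\varphi(x_1)$.

For $x\in V':=B(x_0,r\tau/2)$, the vector $w=(x_1-x)/\tau$ lies in $B(u,r)$. So some $y\in\partial\varphi(x)$ satisfies $\langle y,w\rangle\le\langle y_1,w\rangle$. By (3.1), there is a constant $C$ such that
$$\text{every }x\in V'\text{ has a subgradient }y\in\partial\varphi(x)\text{ with }\|y\|\le C.\tag{3.2}$$

**Step 3. A bound on all subgradients.** Fix $N>C(\|u\|+r)$. By Lemma 3.3 there are a ball $V''\subset V'$ centered at some $p\in S$ and a ball $B(u',r')\subset B(u,r)$ such that either $\Delta\ge N$ or $\Delta\le N+1$ on $(S\cap V'')\times B(u',r')$.

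Suppose that $\Delta\ge N$, and fix a sufficiently small $t_1>0$. Let $v\in B(u',r')$. Every point of $[p,p+t_1v]$ outside $S$ is preceded on this segment by a last point of $S$. As in Step 1, it follows that the lower right derivative of $t\mapsto\varphi(p+tv)$ is at least $N$ on $[0,t_1]$. By Dini's theorem and (2.2), $\langle y,v\rangle\ge N$ for all $y\in\widehat\partial\varphi(p+t_1v)$. The points $p+t_1v$ fill a neighborhood of $p+t_1u'$, and weak\* convergent sequences are bounded. Hence $\langle y,u'\rangle\ge N$ for all $y\in\partial\varphi(p+t_1u')$, contrary to (3.2).

Thus $\Delta\le N+1$. By (2.2) and (3.1), the Fréchet subgradients at points of $S\cap V''$ have norm at most $(N+1+M)/r$. Near a point of $V''\setminus S$, the function $\varphi$ is convex, hence $C$-Lipschitz by (3.2). So $\partial\varphi$ is bounded on $V''$, and $\varphi$ is Lipschitz there by (A2).

**Step 4. Convexity on $V''$.** Lemma 3.2 now applies with $W=R=V''$, $\lambda=0$, $c=\infty$ and every $w\in X$. Thus
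$$h_w(x)=\min\{\langle y,w\rangle:\ y\in\partial\varphi(x)\}$$
is finite, lower semicontinuous, and nondecreasing in the direction $w$. Lower semicontinuity and (A2) give $\liminf_{t\downarrow0}\Delta_t(x,w)\ge h_w(x)$. By Dini's theorem, $\varphi(x+w)-\varphi(x)\ge h_w(x)$ whenever $x,\,x+w\in V''$. Adding the same inequality for $-w$, we obtain, for $x\pm w\in V''$,
$$\varphi(x+w)+\varphi(x-w)-2\varphi(x)\ge-d(x,w),$$
where $d(x,w)$ is the diameter of $\{\langle y,w\rangle:y\in\partial\varphi(x)\}$.

Suppose that $\varphi$ is not convex on $V''$. By continuity there are $\eta>0$ and balls $B_1\subset V''$, $B_2\subset X$ such that $d>\eta$ on $B_1\times B_2$. A function convex on a ball has a two-sided derivative in a given direction $w$ at some point $x$ of the ball, and there $d(x,w)=0$. Hence $B_1\subset S$, and $B_1\times B_2$ is a box.

Since $\varphi$ is Lipschitz on $V''$, Lemma 3.3 gives balls $B_3\subset B_1$, $B_4\subset B_2$ and a closed interval $I$ of length $\eta$ such that $\Delta\in I$ on $B_3\times B_4$. Let $w\in B_4$. By (2.2), $\langle y,w\rangle\in I$ for all Fréchet subgradients on $B_3$, and hence for all limiting ones. So $d\le\eta$ on $B_3\times B_4$, a contradiction.

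Therefore $\varphi$ is convex on $V''$. This contradicts $p\in S$. ∎

The main result shows that the failure of convexity is rigid.

**Theorem 3.5.** *Let $U$ be an open subset of an Asplund space, and let $\varphi:U\to\mathbb R$ be continuous with the PSD property. The following are equivalent:*

(a) *condition* (D) *holds;*

(b) *the flat points are dense in $S$;*

(c) *the flat cusps are dense in $S$.*

*In particular,* (c) *holds if all directional derivatives of $\varphi$ exist in $[-\infty,\infty]$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 3.1. Assume (a), and let $O$ be a nonempty relatively open subset of $S$. We shall find a flat cusp in $O$.

Apply Lemma 3.4 to a box over $O$. Then apply it to the image of the resulting box under $(x,v)\mapsto(x,-v)$. This gives $x_0\in O$, $u\ne0$ and $\rho,r,\delta>0$ such that
$$\varphi(p+tv)\le\varphi(p)-|t|\quad\text{for }p\in S\cap B(x_0,\rho),\ v\in B(u,r),\ |t|\le\delta.\tag{3.3}$$
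We may assume that $x_0=0$, $B(0,\rho)\subset U$, $S\cap B(0,\rho)\subset O$ and $2\delta(\|u\|+r)<\rho$.

**Step 1. Near $0$, the set $S$ is a Lipschitz graph.** We have
$$p+tv\notin S\quad\text{for }p\in S\cap B(0,\rho/2),\ v\in B(u,r),\ 0<|t|\le\delta.\tag{3.4}$$
Otherwise (3.3) would make each of $\varphi(p)$ and $\varphi(p+tv)$ smaller than the other.

Write $X=Y\oplus\mathbb Ru$ with $Y$ closed. For small $\xi\in Y$, continuity and (3.3) give $\varphi(\xi\pm\delta u/2)<\varphi(\xi)$. So $\varphi$ is not convex on the segment joining these two points. Hence $\xi+\psi(\xi)u\in S$ for some number $\psi(\xi)$ with $|\psi(\xi)|<\delta/2$. By (3.4), this number is unique, $\psi(0)=0$, and $r|\psi(\xi)-\psi(\xi')|\le\|\xi-\xi'\|$.

For $0<\varepsilon<\delta/8$ put
$$Y_\varepsilon=\{\xi\in Y:\|\xi\|<r\varepsilon\},\qquad Q=\{\xi+su:\ \xi\in Y_\varepsilon,\ |s|<3\varepsilon\}.$$
Fix $\varepsilon$ so small that $\psi$ is defined on $Y_\varepsilon$, $Q\subset B(0,\rho/2)$, and the oscillation $\omega$ of $\varphi$ on $Q$ is at most $\delta/4$. Note that $\omega>0$ and $|\psi|<\varepsilon$ on $Y_\varepsilon$. Define the height $\theta(\xi+su)=s-\psi(\xi)$. Then $|\theta|<\delta/2$ on $Q$, and $S\cap Q$ is the zero set of $\theta$. Let $Q_\pm=\{x\in Q:\pm\theta(x)>0\}$.

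**Step 2. The subgradients on the two sides are separated.** Let $x=p+\theta(x)u\in Q_+$ with $p\in S$, and let $y\in\partial\varphi(x)$. For $v\in B(u,r)$ and $0\le t\le\delta/2$, we can write $x+tv=p+(\theta(x)+t)v'$ with $v'\in B(u,r)$. By (3.4), the segment $[x,x+\delta v/2]$ misses $S$. Then (2.3) and (3.3) give
$$\tfrac\delta2\langle y,v\rangle\le\varphi(x+\tfrac\delta2v)-\varphi(x)\le\varphi(p)-\tfrac\delta2-\varphi(x)\le-\tfrac\delta4 .$$
Taking the supremum over $v$, and also using convexity on $[p,x]$, we get
$$\tfrac12+r\|y\|\le-\langle y,u\rangle\le\frac{\omega}{\theta(x)}\quad\text{for }x\in Q_+,\ y\in\partial\varphi(x).\tag{3.5}$$
By symmetry, $\langle y,u\rangle\ge\frac12$ for subgradients on $Q_-$. By (2.2) and (3.3), there are no Fréchet subgradients on $S\cap Q$.

**Step 3. An estimate that is uniform up to $S$.** We apply Lemma 3.2 with $W=Q$, $c=0$, $0<\lambda<\varepsilon^2/\omega$ and
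$$R=\{\xi+su:\ \xi\in Y_\varepsilon,\ s<\varepsilon\}.$$
To check (C), take a sequence as in that condition. By Step 2, $x_k=\xi_k+s_ku\in Q_+$. The $\xi_k$ converge in $Y_\varepsilon$, and the numbers $\sigma_k=s_k+\lambda\langle y_k,u\rangle$ converge to a limit less than $\varepsilon$. So $\langle y_k,u\rangle$ is bounded, and $y_k$ is bounded by (3.5).

If $s_k\ge2\varepsilon$, then $\theta(x_k)>\varepsilon$, and (3.5) gives $\sigma_k\ge2\varepsilon-\lambda\omega/\varepsilon>\varepsilon$. Hence $-\varepsilon<s_k<2\varepsilon$ for large $k$. A subsequence therefore converges to a pair $(x,y)$ with $x\in Q$, $y\in\partial\varphi(x)$ and $\langle y,u\rangle\le-\frac12$. This proves (C) for every $w$.

Let $x_1,x_2\in Q_+\cap R$ and $y_1\in\partial\varphi(x_1)$. Then $(x_1,y_1)\in\Gamma$ and $T(x_1,y_1)\in R$. Take $w=T(x_1,y_1)-x_2$. The lemma gives $(x,y)\in\Gamma$ with $T(x,y)=x_2$ and $\langle y,w\rangle\le\langle y_1,w\rangle$. Since $x=x_2-\lambda\langle y,u\rangle u$, we have $\theta(x)>\theta(x_2)$. So $\|y\|\le\omega/(r\theta(x_2))$ by (3.5). Letting $\lambda\downarrow0$, we conclude that
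$$\langle y_1,x_2-x_1\rangle\le\frac{\omega\,\|x_2-x_1\|}{r\,\theta(x_2)} .\tag{3.6}$$

**Step 4. The graph is flat.** Fix $p=\xi_0+\psi(\xi_0)u\in S\cap Q$. Lemma 3.4 gives $p_k\to p$ in $S$, $v_k\to u$ and $t_k\downarrow0$ with $\Delta_{t_k}(p_k,v_k)\le-k-1$. For large $k$, the set
$$\{p_k+tv:\ 0<t\le t_k,\ v\in B(u,r)\}$$
is a connected subset of $(Q\cap R)\setminus S$ that contains $p_k+t_ku$. It therefore lies in $Q_+$.

Choose $x_k\in(p_k,p_k+t_kv_k)$ close enough to $p_k$, and take $y_k\in\partial\varphi(x_k)$. By continuity and (2.3), $\langle y_k,v_k\rangle\le-k$. Thus $\|y_k\|\to\infty$. By (3.5), $\mu_k:=-\langle y_k,u\rangle\to\infty$ and $\|y_k/\mu_k\|\le1/r$. Let $\nu$ be a weak\* limit of a subsequence of $y_k/\mu_k$. Then $\langle\nu,u\rangle=-1$, and (3.6) gives
$$\langle\nu,x'-p\rangle\le0\quad\text{for all }x'\in Q_+\cap R .$$
Letting $x'\to\xi+\psi(\xi)u$, we obtain $\psi(\xi)\ge\psi(\xi_0)+\langle\nu,\xi-\xi_0\rangle$ for all $\xi\in Y_\varepsilon$. Since $\xi_0$ is arbitrary, $\psi$ is convex.

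Replacing $u$ by $-u$ shows that $-\psi$ is convex too. So $\psi$ is continuous and affine on $Y_\varepsilon$, and $S\cap Q=H\cap Q$ for a closed hyperplane $H$.

**Step 5. A flat cusp.** By Lemma 3.4, the boxes on which $\Delta\le-k$ have dense open union in $S\times X$ for each $k$. Hence $\varphi'(x;v)=\varphi'(x;-v)=-\infty$ for a residual set of pairs $(x,v)$. One such pair has $x\in S\cap Q$ and $v$ not parallel to $H$. By Lemma 3.1, $x$ is a flat cusp in $O$. ∎

**Theorem 3.6.** *Let $U$ be an open convex subset of an Asplund space, and let $\varphi:U\to\mathbb R$ be continuous. The following are equivalent:*

(i) *$\varphi$ is convex;*

(ii) *$\varphi$ has the PSD property, and all its directional derivatives exist and are finite;*

(iii) *$\varphi$ has the PSD property, all its directional derivatives exist in $[-\infty,\infty]$, and $\partial\varphi(x)\ne\emptyset$ for all $x\in U$.*

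*Proof.* By Theorem 2.1 and elementary convex analysis, (i) implies (ii) and (iii). Under (ii) there are no flat cusps by definition. Under (iii) there are none by Lemma 3.1. In both cases Theorem 3.5 gives $S=\emptyset$, so $\varphi$ is convex. ∎

In a Hilbert space, $\varphi$ is *strongly convex* with constant $\rho>0$ exactly when $\tilde\varphi=\varphi-\rho\|\cdot\|^2$ is convex.

**Corollary 3.7.** *Let $\varphi$ be continuous with finite directional derivatives on an open convex subset of a Hilbert space. Then $\varphi$ is strongly convex with constant $\rho$ if and only if*
$$\langle z,u\rangle\ge2\rho\|u\|^2\quad\text{for all }(x,y)\in\operatorname{gph}\partial\varphi,\ u\in X,\ z\in\breve\partial^2\varphi(x,y)(u).$$

*Proof.* The definitions give $\partial\tilde\varphi(x)=\partial\varphi(x)-2\rho x$ and $\breve\partial^2\tilde\varphi(x,y-2\rho x)(u)=\breve\partial^2\varphi(x,y)(u)-2\rho u$. Apply Theorem 3.6 to $\tilde\varphi$. ∎

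**Example 3.8.** Differentiability outside a closed null set is not enough in these results. Let $\varphi$ be the Cantor function, extended by constants to $\mathbb R$, and let $K$ be the Cantor set. All subgradients are nonnegative. At the right endpoints of the gaps, which are dense in $K$, we have $\widehat\partial\varphi=[0,\infty)$. Hence
$$\operatorname{gph}\partial\varphi=(\mathbb R\times\{0\})\cup(K\times[0,\infty)).$$
Each point of this graph lies in an open horizontal or vertical segment contained in the graph, so (2.1) holds with equality. Every $\partial\varphi(x)$ is nonempty. Yet $S=K$, and $S$ has no flat point.

## 4. POLYHEDRAL SUBDIVISIONS

In this section $U=X=\mathbb R^n$ and $G=\operatorname{gph}\partial\varphi$, which is a closed set. A *polyhedral subdivision* is a finite family of convex polyhedra that cover $\mathbb R^n$ and have nonempty, pairwise disjoint interiors. *Definable* refers to a fixed o-minimal expansion of the real field [6]. Semialgebraic sets are definable in every such structure.

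**Lemma 4.1.** *Let $\varphi$ be continuous with the PSD property, and let $\lambda>0$. Then $\pi_\lambda(x,y)=x+\lambda y$ is an open mapping from $G$ to $\mathbb R^n$.*

*Proof.* Choose $\kappa>0$ such that $\langle a,b\rangle>0$ whenever $(a,b)$ lies within distance $\kappa$ of $(e,\lambda e)$ for some unit vector $e$. Let $\gamma_0\in G$ and $\zeta\in\mathbb R^n$. Let $\gamma$ minimize $\|\pi_\lambda\gamma-\zeta\|+\kappa\|\gamma-\gamma_0\|$ over $G$. Then $\|\gamma-\gamma_0\|\le\|\pi_\lambda\gamma_0-\zeta\|/\kappa$.

Suppose that $\pi_\lambda\gamma\ne\zeta$, and let $e$ be the unit vector in the direction $\zeta-\pi_\lambda\gamma$. The optimality condition [13, Theorem 8.15] gives a limiting normal $(a,b)$ to $G$ at $\gamma$ within distance $\kappa$ of $(e,\lambda e)$. Then $a\in\partial^2\varphi(\gamma)(-b)$ and $\langle a,-b\rangle<0$, a contradiction. So $\pi_\lambda\gamma=\zeta$, which proves openness. ∎

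The next lemma prevents a wall from ending freely or turning at a reflex angle.

**Lemma 4.2.** *Let $\varphi$ be continuous with the PSD property, and let $S$ be contained in a union of hyperplanes $H_1,\dots,H_m$. Let $H$ be one of them, and let $x_0$ be a limit of flat cusps with hyperplane $H$. Suppose that one of the two open halves into which $H$ cuts some ball centered at $x_0$ misses $S$. Then $S$ contains a neighborhood of $x_0$ in $H$.*

*Proof.* Take $x_0=0$, and write the half-ball as $D=\{x:\|x\|<\rho,\ \langle\nu,x\rangle<0\}$ with $\|\nu\|=1$. Let $g$ equal $\varphi$ on $\overline D$ and $+\infty$ elsewhere. This is a lower semicontinuous convex function. Call the closures of the components of $\mathbb R^n\setminus\bigcup_iH_i$ *chambers*. The function $\varphi$ is convex on each chamber.

We claim that there is $\varepsilon\in(0,\rho)$ such that, for all $0<\lambda<\varepsilon$,
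$$G\cap\mathcal O_\lambda\subset\operatorname{gph}\partial g,\qquad\text{where }\mathcal O_\lambda=\{(x,y):\ \|x\|<\varepsilon,\ \|\lambda y-\nu\|<\varepsilon\}.\tag{4.1}$$
The set $\mathcal O_\lambda$ is open and $\operatorname{gph}\partial g$ is closed. So it suffices to show that $(x,y)\in\mathcal O_\lambda$ and $y\in\widehat\partial\varphi(x)$ force $\langle\nu,x\rangle<0$.

If this failed for every $\varepsilon$, there would be $\lambda_k\downarrow0$, $x_k\to0$ and $y_k\in\widehat\partial\varphi(x_k)$ with $\lambda_ky_k\to\nu$, all $x_k$ lying in one chamber $P\subset\{\langle\nu,\cdot\rangle\ge0\}$. Multiplying (2.3) by $\lambda_k$ and passing to the limit gives $\langle\nu,x'\rangle\le0$ for all $x'\in P$. This is impossible, because $P$ has interior points. The claim follows.

Let $a$ be a flat cusp with hyperplane $H$ and $\|a\|<\varepsilon$. Let $b\in H$ with $\|b\|<\varepsilon$. We show that $b\in S$.

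Choose $x_k\to a$ in $D$ and $y_k\in\partial\varphi(x_k)=\partial g(x_k)$. Since $\partial\varphi(a)=\emptyset$, we have $\lambda_k:=1/\|y_k\|\to0$. Every cluster point of $\lambda_ky_k$ is a unit outer normal to $\overline D$ at $a$. Hence $\zeta_k:=x_k+\lambda_ky_k\to a+\nu$.

For each $\zeta\in\mathbb R^n$ there is a unique pair $\gamma_k(\zeta)=(x,y)\in\operatorname{gph}\partial g$ with $x+\lambda_ky=\zeta$. Here $x$ minimizes $\lambda_kg+\frac12\|\cdot-\zeta\|^2$ and is a nonexpansive function of $\zeta$ [12, §31]. Let $\zeta=q+\nu$ with $q\in[a,b]$. Then $\|x-\zeta\|^2\ge\|x-q\|^2+1$, and comparison with the point $q$ gives
$$\|x-q\|^2\le2\lambda_k\Big(\max_{\overline D}\varphi-\min_{\overline D}\varphi\Big).$$
By nonexpansiveness, for large $k$ the mapping $\gamma_k$ therefore sends the whole segment $J_k=[\zeta_k,\,b+\nu]$ into $\mathcal O_{\lambda_k}$.

The set $\{\zeta\in J_k:\gamma_k(\zeta)\in G\}$ is closed and contains $\zeta_k$. By (4.1) it equals $J_k\cap\pi_{\lambda_k}(G\cap\mathcal O_{\lambda_k})$, which is open in $J_k$ by Lemma 4.1. Hence $\gamma_k(b+\nu)\in G$. These pairs provide unbounded subgradients of $\varphi$ at points tending to $b$. So $b\in S$. ∎

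**Theorem 4.3.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous, and differentiable outside a closed nowhere dense definable set $A$. If $\varphi$ has the PSD property, then there is a polyhedral subdivision $P_1,\dots,P_k$ such that*
$$S=\operatorname{bd}P_1\cup\dots\cup\operatorname{bd}P_k .\tag{4.2}$$
*The function $\varphi$ is convex on each $P_i$, and the flat cusps are dense in $S$.*

*Conversely, for every polyhedral subdivision there is a continuous semialgebraic function with the PSD property for which* (4.2) *holds.*

*Proof.* **Step 1. The set $S$ lies in finitely many hyperplanes.** Theorem 3.6, applied on balls disjoint from $A$, gives $S\subset A$. Let $(x,v)\in S\times\mathbb R^n$. By o-minimality, either $x+tv\notin A$ for all small $t>0$, or $[x,x+v/j]\subset A$ for some $j\ge1$. In the first case $\varphi'(x;v)$ exists by convexity. For fixed $j$, the pairs in the second case form a closed subset of $S\times\mathbb R^n$ with empty interior. So (D) holds, and flat cusps are dense in $S$ by Theorem 3.5.

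Let $H$ be the hyperplane of a flat point. Then $A$ contains a nonempty relatively open subset of $H$. The frontier $\overline{A\setminus H}\setminus(A\setminus H)$ has dimension less than $n-1$ [6, Chapter 4]. Hence $A$ coincides with $H$ near some point of $H$.

The set of points of $A$ near which $A$ coincides with a hyperplane is definable, so it has finitely many components. The hyperplane is constant on each component. Thus only finitely many $H$ occur, and $S\subset H_1\cup\dots\cup H_m$ for distinct hyperplanes $H_i$.

**Step 2. Local structure.** Let $x\in S$, and let $L$ be the intersection of the $H_i$ that contain $x$. Suppose that $L$ has codimension at most two. We claim that, for a small ball $B$ centered at $x$, all components of $B\setminus S$ are convex.

If $x$ lies on a single $H_i$, then Lemma 4.2 shows that $S$ coincides with $H_i$ near $x$. The claim follows in this case.

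If $L$ has codimension two, choose $B$ so that it meets only the $H_i$ through $x$. The affine subspace $L$ cuts each of them into two open half-hyperplanes. By the previous case and connectedness, the part of each half-hyperplane in $B$ is either contained in $S$ or disjoint from $S$. At least one is contained in $S$, because flat points are dense. So the components of $B\setminus S$ are open dihedral sectors with edge $L$.

Suppose that one sector has angle greater than $\pi$. Let $H$ be the hyperplane of one of its bounding walls. The point $x$ is a limit of flat cusps in this wall. The sector contains an open half-ball bounded by $H$, and it also contains the open half of $H\cap B$ opposite to the wall. This contradicts Lemma 4.2 and proves the claim.

**Step 3. Global structure.** Let $C$ be a component of $\mathbb R^n\setminus S$, and let $a\in C\setminus\bigcup_iH_i$. Let $\Sigma$ be the union of the affine hulls of the sets $\{a\}\cup L$, where $L$ runs over the nonempty intersections of the $H_i$ of codimension at least three. Then $\Sigma$ is a finite union of affine subspaces of codimension at least two. Hence $C\setminus\Sigma$ is connected and dense in $C$.

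The set $V=\{b\in C\setminus\Sigma:\ [a,b]\cap S=\emptyset\}$ is open and nonempty. Let $b\in C\setminus(\Sigma\cup V)$, and choose $x\in(a,b)\cap S$. Since $b\notin\Sigma$, Step 2 applies at $x$ and gives a ball $B$. The segment $[a,b]$ meets $\bigcup_iH_i$ in finitely many points, so it contains points of $B\setminus S$ on both sides of $x$. They lie in different components of $B\setminus S$, because these components are convex. Hence $[a,b']$ meets $S$ for all $b'$ near $b$. By connectedness, $V=C\setminus\Sigma$.

Thus $[a,b]\subset C$ for a dense set of pairs in $C\times C$, and $P=\overline C$ is convex. Being a finite union of chambers, $P$ is a polyhedron [12, Theorem 19.6].

If $\operatorname{int}P$ met $S$, it would contain a flat point. Both sides of the hyperplane near this point would lie in $C$, and an open set of segments with endpoints in $C$ would cross $S$. This is impossible, so $C=\operatorname{int}P$. The closures of the finitely many components now form a polyhedral subdivision satisfying (4.2), and $\varphi$ is convex on each of them.

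**Step 4. The converse.** If $k=1$, take $\varphi=0$. Otherwise write $P_i=\{\ell_{i1}\ge0,\dots,\ell_{im_i}\ge0\}$ with nonconstant affine functions $\ell_{ij}$, and put
$$\varphi=-(\ell_{i1}\cdots\ell_{im_i})^{1/(m_i+1)}\quad\text{on }P_i .$$
Each piece vanishes on $\operatorname{bd}P_i$, so $\varphi$ is well defined, continuous and semialgebraic. It is convex on $P_i$, being the negative of the geometric mean of $1,\ell_{i1},\dots,\ell_{im_i}$.

At every point of $\operatorname{bd}P_i$, the derivative of $\varphi$ toward an interior point of $P_i$ is $-\infty$. As in Lemma 3.1, it follows that $\partial\varphi$ is empty on all the boundaries. This gives (4.2). Every point of $G$ lies over some $\operatorname{int}P_i$, so the PSD property follows from Theorem 2.1. ∎

**Remark.** The continuity and differentiability assumptions of Theorem 4.3 hold for every piecewise $C^2$ function in the sense of [5], and for every continuous definable function [6, Chapter 7]. If $A$ contains no nonempty relatively open subset of a hyperplane, the theorem shows that the PSD property is equivalent to convexity. By Example 3.8, definability of $A$ cannot be omitted. The theorem identifies the possible sets $S$ exactly. It does not assert that every function which is convex on the cells and has dense flat cusps has the PSD property.
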